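# A Sharp Uplink Threshold for Federated Learning with Model Pruning and Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partial personalization keeps part of a model on each device, and pruning shortens the upload of the rest. The two savings are usually treated as independent. This paper shows that they interact through a sharp threshold. We consider high-dimensional Gaussian classification with a shared head of $N$ weights and a personalized input layer. Each device has $n$ samples, of which $n_0$ would suffice to fit its own layer if the head were known. The critical upload is $\frac N2\log_2\frac{n}{n-n_0}$ bits per device. If all devices stay below it, no interactive protocol beats random guessing, even with superpolynomially many devices, unlimited computation and a free downlink. If a small group exceeds it, two rounds attain the accuracy that would be optimal if all personalized layers were known, and we compute this accuracy exactly. At low rates it is attained by magnitude pruning. The critical pruning ratio and the optimal bandwidth allocation follow.

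**Index Terms**—Federated learning, model pruning, partial personalization, communication lower bounds, bandwidth allocation.

## I. Introduction

In federated learning (FL), edge devices train a common model without sending their datasets to the server [2]. Over wireless networks, the devices have different data distributions and the uplink is scarce. Personalization addresses the first difficulty and pruning the second.

Partial personalization was analyzed in [3], and personalized feature extractors with a shared head were used in [4]. In [5], sample complexity bounds were given for tasks that differ by a transformation of the input. In [6] and [7], the round complexity and statistical accuracy of regularized personalization were studied. These works do not limit the number of uploaded bits.

Pruned training was analyzed in [8] and [9]. Liu, Ratnarajah, Sellathurai and Eldar [1] combined the two techniques. They personalize the input layers, prune the shared head according to the size of its update, and allocate bandwidth to minimize the sum of the pruning ratios. In that design the personalized part costs no communication, and heavier pruning on one device is offset by lighter pruning on another. However, the objective comes from an upper bound, so it does not determine the attainable accuracy.

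Without personalization, the limits of distributed Gaussian estimation were studied in [10]–[12]. There, short messages can be compensated by more devices. In [13], parity learning was shown to need either long messages or exponentially many parties, with a threshold proportional to the size of the common parameter. Closest to our model is [14], where a signal is observed under unknown cyclic shifts. Its sample complexity changes at the noise level at which one observation can be aligned with the true signal. The observations in [14] are uncompressed, and the lower bounds are polynomial. To our knowledge, no earlier result determines the upload that personalization itself requires.

We solve this problem in a Gaussian model with the architecture of [1]. The contributions are as follows.

- We identify a critical upload per device. Below it, the whole transcript of any protocol is almost independent of the shared head. Its value is set by the size of the personalized part, although that part is never transmitted.
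- Above the threshold, we determine the limiting minimax accuracy and attain it in two rounds.
- We derive the critical pruning ratio and the optimal bandwidth allocation. An equal split can give chance accuracy, while reassigning a vanishing share of the bandwidth gives optimal accuracy.

Section II describes the model, and Section III states the main theorem. Section IV optimizes the pruning ratio and the bandwidth. Section V gives an example, and Section VI concludes. The main proof is in the Appendix.

## II. System Model and Problem Formulation

### A. Architecture and Data

An edge server serves $K$ devices. The global part is a linear head

$$u\in\mathcal U=\{u\in\mathbb R^N:\ \|u\|^2=N,\ \|u\|_\infty\le\ell\},\qquad \ell=\ln N .$$

The personalized part of device $k$ is $v_k\in\mathbb F_2^P$. For public frequencies $\omega_1,\dots,\omega_N\in\mathbb F_2^P$, it multiplies feature $j$ by

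$$c_j(v_k)=(-1)^{\langle\omega_j,v_k\rangle}.$$

This is the effect of an input offset $z\mapsto z+v_k$ on the binary Fourier features $(-1)^{\langle\omega_j,z\rangle}$. The patterns $c(v)$ form a group $\mathcal C$ under the entrywise product $\odot$.

Put $\theta_k=c(v_k)\odot u$. Device $k$ has $n$ independent samples $(x_i,y_i)$, where $y_i$ is uniform on $\{\pm1\}$ and $x_i\mid y_i\sim\mathcal N(y_i\mu\theta_k/\sqrt N,I)$. Neither $u$ nor $v_k$ is known to it. A linear classifier with unit normal $w$ has accuracy $\Phi(\mu\langle w,\theta_k\rangle/\sqrt N)$, where $\Phi$ is the standard normal distribution function.

A sufficient statistic for the local dataset is

$$Y_k=\frac1{\sqrt n}\sum_i y_ix_i=\sqrt\gamma\,\theta_k+Z_k,\qquad \gamma=\frac{n\mu^2}{N},\quad Z_k\sim\mathcal N(0,I). \tag{1}$$

It is proportional to one gradient step on the logistic loss from the zero head. The rest of the dataset can be treated as private randomness.

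### B. Learning Process

A protocol is a sequence of uplink bits. The next sender is determined by the earlier bits and public randomness. The bit may also depend on the sender's data and private randomness. Device $k$ sends at most $b_k$ bits during the whole training, and the transcript $\pi$ is broadcast for free. Finally, device $k$ outputs a unit vector $w_k$.

This includes any number of rounds and local steps, and any pruning, quantization or aggregation rule.

### C. Uplink Latency and Problem Formulation

Let $R_k$ be the rate of device $k$ on the full band. As in [1], a bandwidth fraction $\beta_k$ gives rate $\beta_kR_k$. A total uplink latency $T_{\rm th}$ therefore permits the budgets with

$$\sum_k b_k/R_k\le T_{\rm th}. \tag{2}$$

The goal is to determine the minimax accuracy

$$\mathrm{Acc}^*=\sup_{\text{protocols}}\ \inf_{u\in\mathcal U,\ v_1,\dots,v_K}\ \frac1K\sum_k\mathbb E\,\Phi\!\left(\frac{\mu\langle w_k,\theta_k\rangle}{\sqrt N}\right)$$

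and to maximize it under (2).

## III. Accuracy Analysis and Problem Transformation

### A. Model Pruning

To send $y\in\mathbb R^d$ with $b$ bits, a device applies a fresh public uniformly random orthogonal map, as in [15]. It then sends the best correlated member of a codebook of at most $2^b$ unit vectors. The server inverts the map and obtains a unit vector $W$. We use two codebooks.

The *pruning codebook* contains all vectors with $L$ entries $\pm L^{-1/2}$ and zeros elsewhere, where $L\le d/2$ is the largest integer with $2^L\binom dL\le2^b$. The device thus keeps the $L$ largest update magnitudes, which is the importance rule of [1], and sends their signs. The *random codebook* contains $2^b$ independent uniform unit vectors.

**Lemma 1:** Let $d,b\to\infty$. For the pruning codebook, assume also $b/\ln d\to\infty$ and $b/d\to0$. Put $\alpha=\langle W,y\rangle/\|y\|$ and $\alpha_0=(1-4^{-b/d})^{1/2}$. Then $\mathbb E|\alpha/\alpha_0-1|\to0$.

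This is a form of the Gaussian distortion-rate theorem; see [16] for coding by extreme coordinates. A proof is included in Appendix D. It motivates the definitions

$$n_k=n\,(1-4^{-b_k/N}),\qquad s=\frac{\mu^2}{N}\sum_{k=1}^K n_k,\qquad n_0=\frac{2P\ln2}{\mu^2}. \tag{3}$$

Here $n_k$ is the effective number of samples in the upload of device $k$. At sample size $n_0$, the signal in (1) matches the largest of $2^P$ Gaussian noise terms.

### B. Accuracy Analysis

All limits are taken as $N\to\infty$, with $\mu>0$ and $\delta\in(0,1)$ fixed.

**Assumption 1.** $n\ge n_0$ and $\Lambda:=\min\{P,N/n\}\ge\ell^{10}$.

Thus a device has enough data for its personalized part, but far too little for the head.

**Assumption 2.** Put $D=P/(2\log_2N)$ and $q=\lceil4P\ell^4\rceil$.

(a) The frequencies span $\mathbb F_2^P$, and any fewer than $D$ of them are linearly independent.

(b) If $a\in\mathbb R^N$, $\|a\|_1\le1$ and $\|a\|_\infty\le1/q$, then at most $e^{\ell^6}$ patterns $c\in\mathcal C$ satisfy $\langle a,c\rangle>\ell^{-2}$.

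Under Assumption 1, independent uniform frequencies satisfy Assumption 2 with probability tending to one (Appendix A). Both assumptions are in force from now on.

**Theorem 1:**

(i) If $n_k\le(1-\delta)n_0$ for every device, then for large $N$,

$$\mathrm{Acc}^*\le\frac12+O\big(\sqrt{n/N}\big)+Ke^{-\Lambda/\ell^7}.$$

In particular, $\mathrm{Acc}^*\to1/2$ whenever $K\le e^{\Lambda/\ell^8}$.

(ii) For all budgets, and even if all $v_k$ are known,

$$\mathrm{Acc}^*\le\Phi\!\left(\mu\sqrt{\frac{s}{1+s}}\right)+o(1). \tag{4}$$

(iii) Let $K_h$ devices satisfy $n_k\ge(1+\delta)n_0$. If $K_hn/N\to\infty$ and every nonzero budget is at least $\ell^2$, then equality holds in (4), and two uplink rounds suffice. If also $n/n_0\to\infty$ and $\max_kb_k=o(N)$, the pruning codebook suffices.

*Proof:* See Appendices B–D.

*Remark 1:* The equation $n_k=n_0$ gives the critical upload

$$b^*=\frac N2\log_2\frac{n}{n-n_0}.$$

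For $n\gg n_0$, this is about $PN/(n\mu^2)$ bits, far more than the $P$ bits that describe the personalized part. The group in (iii) is nearly as small as any useful federation, since (4) shows that order $N/n$ devices are needed even with unlimited uploads.

*Remark 2:* If the $v_k$ are known, the proof of (iii) attains (4) with no condition on $K_h$. The failure in (i) is therefore caused by pruning and personalization together. When $P$ and $N/n$ grow as powers of $N$, it persists up to $\exp(N^{\Omega(1)})$ devices.

### C. Problem Transformation

By Theorem 1, it suffices to maximize $s$ under (2), provided that enough devices exceed $b^*$. For $b_k\ll N$, $s$ is asymptotically proportional to the total upload, much like the objective in [1]. The threshold is an additional constraint. The protocol is summarized below, and its parameters and sample splitting are given in Appendix D.

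**Algorithm 1: Two-round FL with pruning and personalization**

1. Select a random coordinate set $S$ and a seed group of devices above the threshold.
2. Each seed device uploads a compressed version $W_k$ of $Y_k$ restricted to $S$.
3. The server broadcasts a unit vector $e^*\in\mathbb R^S$ maximizing $\sum_k\max_{c\in\mathcal C}\langle W_k,c\odot e\rangle$.
4. Every device selects the pattern $\hat c_k$ that best aligns its data on $S$ with $e^*$.
5. Each remaining device uploads a compressed version $W_k$ of $\hat c_k\odot Y_k$.
6. The server broadcasts $G\propto\sum_k\sqrt{n_k}\,W_k$, summed over step 5. Device $k$ outputs $\hat c_k\odot G/\|G\|$.

## IV. Pruning Ratio and Bandwidth Fraction Optimization

### A. Critical Pruning Ratio

Suppose that each device uploads once. It sends at most $(1-\rho)N$ coordinates in a public basis, giving their positions and a fixed number $\hat q\ge1$ of bits for each.

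**Theorem 2:** Let $n/n_0\to\infty$, $KP/N\to\infty$ and $K\le e^{\Lambda/\ell^8}$. Define $\rho^*\in(1-1/e,1)$ by

$$(1-\rho^*)\ln\frac1{1-\rho^*}=\frac{n_0}{2n}.$$

If $1-\rho\le(1-\delta)(1-\rho^*)$, the minimax accuracy tends to $1/2$. If $1-\rho\ge(1+\delta)(1-\rho^*)$, it tends to the Bayes accuracy $\Phi(\mu)$.

*Proof:* Let $L=\lfloor(1\pm\delta)(1-\rho^*)N\rfloor$. Since $\rho^*\to1$, describing at most $L$ coordinates takes $(1+o(1))L\log_2(N/L)$ bits. Hence $n_k=(1\pm\delta+o(1))n_0$. For the lower sign, apply Theorem 1(i) with $\delta/2$. For the upper sign, apply Case 1 of Appendix D with $\delta/2$ and the pruning codebook. ∎

### B. Bandwidth Fraction Optimization

**Theorem 3:** Let $n/n_0\to\infty$, $Kn/N\to\infty$, $K\le N$ and $\max_kR_k/\min_kR_k=O(1)$. Put

$$\beta_k^*=\frac{N}{2R_kT_{\rm th}}\Big(\log_2\frac{R_k}{\lambda}\Big)^+,\qquad s^*=\gamma\sum_k\Big(1-\frac{\lambda}{R_k}\Big)^+, \tag{5}$$

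where $\lambda$ is chosen so that $\sum_k\beta_k^*=1$. The best accuracy under (2) is $\Phi(\mu\sqrt{s^*/(1+s^*)})+o(1)$. It is attained by (5) after a vanishing share of the resources is reassigned to a seed group.

*Proof:* The function $s$ is concave in the budgets. The KKT conditions give $R_k4^{-b_k/N}=\lambda$ if $b_k>0$, and $R_k\le\lambda$ otherwise. This yields (5), so (4) gives the upper bound.

Random guessing suffices along subsequences with $s^*\to0$. Assume therefore that $s^*$ is bounded away from zero. Then $T_{\rm th}=\Omega(N/(\gamma\max_kR_k))$. Choose $M\to\infty$ with $M\le\min\{\gamma K/2,\sqrt{n/n_0}\}$, and give $\lceil3P/\gamma\rceil$ extra bits to each of $\lceil M/\gamma\rceil$ devices. These devices exceed the threshold, at a cost of $O(Mn_0/n)T_{\rm th}=o(T_{\rm th})$.

Scale (5) by $1-o(1)$ to pay for them. By concavity, this keeps a fraction $1-o(1)$ of $s^*$. Rounding down and deleting budgets below $\ell^2$ loses $O(K\gamma\ell^2/N)=o(1)$. Theorem 1(iii) now applies. ∎

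*Remark 3:* The reassignment cannot be omitted. For identical devices, both (5) and the allocation of [1] split the band equally. Then $n_k/n_0=s^*N/(2KP\ln2)$. For fixed $s^*$ and $K\gg N/P$, every protocol using this split has limiting worst-case accuracy at most $1/2$.

## V. Numerical Example

Take $N=10^6$, $P=100$, $n=2000$ and $\mu=2$. Then $n_0\approx34.7$ and $b^*\approx12{,}600$ bits. The table divides $8\times10^8$ uplink bits in two ways. It only evaluates the limiting formulas: it is not a simulation, and these sizes are below those required by Assumption 1.

| Uploading devices | Bits each | $n_k$ | Known $v_k$ | Unknown $v_k$ |
|---|---|---|---|---|
| 100,000 | 8,000 | 22.1 | 97.1% | 50% |
| 40,000 | 20,000 | 54.7 | 97.1% | 97.1% |

## VI. Conclusions

In the model considered, learning can start only when some uploads are informative enough to identify their senders' personalized layers given the head. Once enough uploads pass this threshold, personalization costs no accuracy in the limit.

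The achievability result is information-theoretic, since Algorithm 1 uses exhaustive search and prunes only the uploads. Theorem 1 leaves open the case in which between one and $O(N/n)$ devices exceed the threshold. It also does not assert a threshold for every personalized architecture.

## Appendix

Throughout, $N$ is large, and $C$ denotes constants depending only on $\mu$ and $\delta$. Note that $\gamma\le C\ell^{-10}$ and $P\le\gamma N$. We use the standard inequalities

$$\mathbb E_gF\le\mathrm{KL}(g\|g')+\ln\mathbb E_{g'}e^F,\qquad \mathrm{KL}(g\|g')\ge g(A)\ln\frac1{g'(A)}-\ln2. \tag{6}$$

For $\xi$ uniform on the unit sphere of $\mathbb R^d$, a unit vector $x$ and $z\in[0,1]$,

$$\Pr(\langle\xi,x\rangle\ge z)\le(1-z^2)^{(d-1)/2}. \tag{7}$$

We also use reverse hypercontractivity [20, Corollary 1.11], with exponents $0$ and $p$. Let $\nu$ be a product law on a finite space, and let the operator $\mathsf S$ resample each coordinate from $\nu$ independently with probability $p\in(0,1)$. Then

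$$\mathbb E_\nu\ln\mathsf S1_A\ge p^{-1}\ln\nu(A). \tag{8}$$

### A. Random Frequencies Satisfy Assumption 2

There are at most $N^D=2^{P/2}$ nonempty sets of fewer than $D$ frequencies, and each sums to zero with probability $2^{-P}$. Spanning fails with probability at most $2^{P-N}$. This gives (a).

For (b) we use the linear independence argument of [23]. If (b) fails, there are $t=\lfloor\ell^6\rfloor$ linearly independent $v^{(i)}$ with $\langle a,\sum_ic(v^{(i)})\rangle>t\ell^{-2}$. By linearity, we may take $a$ to be a vertex of its polytope, with $q$ entries equal to $\pm1/q$. For fixed independent $v^{(i)}$, all signs $c_j(v^{(i)})$ are independent. Hoeffding's inequality and a union bound give failure probability at most $2^{tP}(2N)^qe^{-tq/(2\ell^4)}\to0$. ∎

### B. Proof of Theorem 1(i)

The encoders may depend on $\mathcal C$, and there are too many of them for a union bound. Instead, we show that every sufficiently large set of local updates supports a law whose induced posterior is nearly a product measure. The group $\mathcal C$ hides all such product measures.

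Take $u$ with the uniform law $U$ on $\{\pm1\}^N$, and take independent uniform $v_k$. Let $Q$ be the law of one update $Y$. Let $p_m$ be the product law on $\{\pm1\}^N$ with mean $m$, identified with its $U$-density $\prod_j(1+m_j\theta_j)$. The posterior of $\theta$ given $Y$ is $p_X$, where $X_j=\tanh(\sqrt\gamma Y_j)$. Put

$$\eta=\frac\delta{20},\qquad\tilde X=\frac{X}{(1-\eta)^2},\qquad\sigma^2=\frac{\gamma(1+\gamma)}{(1-\eta)^4},$$

$$\mathcal T=\{y:\ \|y\|^2\le(1+1/\ell)N,\ \sqrt\gamma\|y\|_\infty\le\ell^{-3}/2\}.$$

Gaussian tail bounds give $Q(\mathcal T^c)\le e^{-\Lambda/(C\ell^6)}$. On $\mathcal T$ we have $\|\tilde X\|_\infty\le\ell^{-3}$. Under $Q$, the $\tilde X_j$ are independent and symmetric, and $|X_j|\le\sqrt\gamma|Y_j|$. Hence $\mathbb E_Qe^{t\tilde X_j}\le e^{t^2\sigma^2/2}$.

Define $h$ by $n(1-e^{-2h/N})=(1-\delta/2)n_0$. Since $n\ge n_0$ and $1-e^{-t}$ is 1-Lipschitz on $t\ge0$,

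$$h\le\frac{CP}\gamma\le CN,\qquad h-b_k\ln2\ge\frac{\delta Nn_0}{4n}\ge P. \tag{9}$$

For a law $g$ on $\mathcal T$, draw $Y\sim g$ and then $\theta\sim p_{\tilde X}$. Write $\bar g$ for the law of $\theta$, and $H(g)=\mathrm{KL}(g\|Q)$.

**Lemma 2:** For functions $\psi_j(\theta_1,\dots,\theta_{j-1})$, put $\bar\psi_j=\mathbb E[\psi_j\mid Y]$. Then

$$\Big(\sum_j\mathbb E[\psi_j\theta_j]\Big)^2\le2\sigma^2H(g)\sum_j\mathbb E\bar\psi_j^2. \tag{10}$$

Moreover, $\mathrm{KL}(\bar g\|U)\le2\sigma^2H(g)$.

*Proof:* Each $\bar\psi_j$ is a polynomial in $\tilde X_1,\dots,\tilde X_{j-1}$, which defines it also outside $\mathcal T$. We have $\mathbb E[\psi_j\theta_j]=\mathbb E_g[\bar\psi_j\tilde X_j]$. Integrating out the coordinates from last to first gives

$$\mathbb E_Q\exp\Big(t\sum_j\bar\psi_j\tilde X_j-\frac{t^2\sigma^2}2\sum_j\bar\psi_j^2\Big)\le1.$$

Apply (6) and optimize over $t$ to obtain (10).

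Now take $\psi_j=\mathbb E[\theta_j\mid\theta_{<j}]$ and $J=\sum_j\mathbb E\psi_j^2$. By (10) and Jensen's inequality, $J^2\le2\sigma^2H(g)J$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\bar g\|U)\le J$. ∎

The next lemma is the main step, and it does not use Assumption 2. Related approximations by product measures appear in [17] and [18]. Here the error must be $o(P/\ell)$, although $N$ can be much larger than $P$.

**Lemma 3:** If $B\subset\mathcal T$ and $Q(B)\ge e^{-h}$, there is a law $g$ on $B$ such that $m=\mathbb E_g\tilde X$ satisfies

$$\mathrm{KL}(\bar g\|p_m)\le CP/\ell^9,\qquad\|m\|^2\le(1-\delta/4)\,2P\ln2.$$

*Proof:* Put $\lambda=1/(2\sigma^2\ell)$, and minimize

$$\Psi(g)=H(g)-\lambda\,\mathrm{KL}(\bar g\|U)$$

over laws on $B$. Lemma 2 gives $\Psi\ge(1-1/\ell)H$, and $\Psi(Q(\cdot\mid B))\le h$. The sublevel sets of $H$ are weakly compact in $L^1(Q)$, $H$ is weakly lower semicontinuous, and the second term is weakly continuous. So a minimizer $g$ exists, and $H(g)\le h/(1-1/\ell)$.

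Let $\varphi$ be bounded with $\mathbb E_g\varphi=0$. Replacing $g$ by $(1+t\varphi)g$ replaces $\bar g$ by $(1+t\,\mathbb E[\varphi\mid\theta])\bar g$. The second derivative of $\Psi$ at $t=0$ is nonnegative, so

$$\mathbb E\varphi^2\ge\lambda\,\mathbb E\big(\mathbb E[\varphi\mid\theta]\big)^2.$$

For centered $\psi(\theta)$, take $\varphi=\mathbb E[\psi\mid Y]$. Then $\mathbb E\varphi^2=\mathbb E[\psi\,\mathbb E[\varphi\mid\theta]]$, and Cauchy–Schwarz gives

$$\mathbb E\big(\mathbb E[\psi\mid Y]\big)^2\le\lambda^{-1}\mathbb E\psi^2. \tag{11}$$

Apply (10) and (11) to $\psi_j=\mathbb E[\theta_j\mid\theta_{<j}]-m_j$. For $J=\sum_j\mathbb E\psi_j^2=\sum_j\mathbb E[\psi_j\theta_j]$, we get $J^2\le2\sigma^2H(g)J/\lambda$. Therefore, by (9),

$$\mathrm{KL}(\bar g\|p_m)\le\sum_j\frac{\mathbb E\psi_j^2}{1-m_j^2}\le2J\le C\gamma^2\ell h\le CP/\ell^9.$$

For the second claim it suffices to prove

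$$(1-\eta)^4\|m\|^2\le(1+o(1))\,\gamma N(1-e^{-2h/N}). \tag{12}$$

Indeed, $\gamma N(1-e^{-2h/N})=(1-\delta/2)2P\ln2$ and $(1-\eta)^4\ge1-\delta/5$. Pass to a subsequence on which $h/N$ converges. Taking $\psi_j=m_j$ in (10) gives $\|m\|^2\le2\sigma^2H(g)$, which proves (12) if the limit is zero.

Suppose the limit is positive. On $\mathcal T$, the log-density of $Q$ relative to $\mathcal N(0,I)$ is at most $\gamma(\|y\|^2-N)/2=o(N)$. Put $x=\|\mathbb E_gY\|^2/N$ and $t=\mathbb E_g\|Y-\mathbb E_gY\|^2/N$, so that $t\le1+1/\ell-x$. Since Gaussians maximize entropy at a given variance,

$$2h/N+o(1)\ge x+t-1-\ln t.$$

If $x>1/\ell$, the right side is at least $-\ln(1+1/\ell-x)$, because $t-\ln t$ decreases on $(0,1]$. Thus $x\le1-e^{-2h/N}+o(1)$ in all cases. Finally, $\|X-\sqrt\gamma Y\|=o(\sqrt{\gamma N})$ on $\mathcal T$, and (12) follows. ∎

Call a set or function *invariant* if it is unchanged by $\theta\mapsto c\odot\theta$ for all $c\in\mathcal C$. The following code smoothing bound (compare [22]) holds for all the relevant product laws at once.

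**Lemma 4:** If $\|m\|^2\le(1-\delta/4)2P\ln2$ and $\|m\|_\infty\le\ell^{-3}$, then every invariant set $A$ satisfies

$$p_m(A)\le e^{-P/C}+e^{2P/\ell^2}\sqrt{U(A)}.$$

*Proof:* Under $p_m$, the variable $\ln p_m(\theta)$ has mean $(1+o(1))\|m\|^2/2$. It is a sum of independent terms with ranges at most $3|m_j|$. By Hoeffding's inequality, it exceeds $P\ln2$ with probability at most $e^{-P/C}$.

Let $f=p_m1\{p_m\le2^P\}$, and let $\Pi f$ be the average of its translates by $\mathcal C$. Then

$$\mathbb E_U(\Pi f)^2=2^{-P}\sum_{c\in\mathcal C}\mathbb E_U[f(\theta)f(c\odot\theta)].$$

Each summand is at most $2^P$. It is also at most $\prod_j(1+m_j^2c_j)\le\exp(\sum_jm_j^2c_j)$. Assumption 2(b) with $a_j=m_j^2/(2P)$ therefore gives

$$\mathbb E_U(\Pi f)^2\le e^{\ell^6}+e^{2P/\ell^2}\le e^{4P/\ell^2}.$$

Since $\mathbb E_U[f1_A]=\mathbb E_U[(\Pi f)1_A]$, Cauchy–Schwarz completes the proof. ∎

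**Lemma 5:** Put $\kappa=\eta^2D/8$. For every invariant $\varphi:\{\pm1\}^N\to[0,1]$, the set

$$B=\{Y\in\mathcal T:\ |\mathbb E_{p_X}\varphi-\mathbb E_U\varphi|>2e^{-\kappa}\}$$

satisfies $Q(B)<e^{-h}$.

*Proof:* We combine limited independence with noise, as in [21], and then use the smoothing-out method of [19].

Let $\mathsf T$ replace each coordinate by a uniform sign with probability $\eta$. It maps $p_x$ to $p_{(1-\eta)x}$ and preserves invariance. The Fourier coefficient of $\varphi$ on a set $I$ vanishes unless $\sum_{j\in I}\omega_j=0$. By Assumption 2(a),

$$\mathbb E_U(\mathsf T\varphi-\mathbb E_U\varphi)^2\le e^{-2\eta D}.$$

Define the invariant sets

$$A=\{|\mathsf T\varphi-\mathbb E_U\varphi|>e^{-\eta D/2}\},\qquad A'=\{\mathsf T1_A\ge e^{-4\kappa/\eta}\}.$$

Markov's inequality gives $U(A)\le e^{-\eta D}$ and $U(A')\le e^{-\eta D/2}$.

Fix $Y\in B$, and put $\nu=p_{X/(1-\eta)}$. Since $\mathbb E_{p_X}\varphi=\mathbb E_\nu\mathsf T\varphi$, we have $\nu(A)\ge e^{-\kappa}$. In each coordinate, all transition probabilities of $\mathsf T$ are at least $\eta/2$. Hence that kernel equals $(\eta/2)\nu_j+(1-\eta/2)\mathsf T_j'$, where the Markov kernel $\mathsf T_j'$ maps $p_{\tilde X_j}$ to $\nu_j$. Thus $\mathsf T=\mathsf T'\mathsf S$, with $\mathsf S$ as in (8) for $p=\eta/2$. By Jensen's inequality and (8),

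$$\mathbb E_{p_{\tilde X}}\ln\mathsf T1_A\ge\mathbb E_\nu\ln\mathsf S1_A\ge-2\kappa/\eta.$$

Markov's inequality for $-\ln\mathsf T1_A\ge0$ now shows that $p_{\tilde X}(A')\ge1/2$ for every $Y\in B$.

Suppose $Q(B)\ge e^{-h}$, and take $g$ and $m$ from Lemma 3. Then $\bar g(A')\ge1/2$, so (6) gives $p_m(A')\ge\frac14e^{-CP/\ell^9}$. But Lemma 4 gives

$$p_m(A')\le e^{-P/C}+e^{2P/\ell^2-\eta D/4}\le e^{-P/(C\ell)},$$

a contradiction. ∎

We can now treat interactive protocols. Fix the public and private randomness. The inputs that produce a transcript $\pi$ form a rectangle $\prod_kB_{k,\pi}$, and null rectangles may be discarded.

For a set $B$ with $Q(B)>0$, let $f_B(u)=\Pr(Y_k\in B\mid u)/Q(B)$. This is the invariant density $\Pi\,\mathbb E_Q[p_X\mid B]$. Applying Lemma 5 to $\varphi=1\{f_B>1\}$ gives

$$\mathbb E_U(1-f_B)^+=\mathbb E_Q\big[\mathbb E_{p_X}\varphi-\mathbb E_U\varphi\mid B\big]\le2e^{-\kappa}+Q(\mathcal T^c\mid B)+\frac{e^{-h}}{Q(B)}. \tag{13}$$

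For $I\subset[K]$, let $\mathbb P_I$ be the experiment in which devices in $I$ have their true data and the others have independent draws from $Q$. The rectangle property gives

$$\mathbb P_I(u,\pi)=U(u)\,\mathbb P_\emptyset(\pi)\prod_{k\in I}f_{B_{k,\pi}}(u).$$

When the other inputs are fixed, the possible sets $B_{k,\pi}$ partition $\mathbb R^N$ into at most $2^{b_k}$ cells. By (9), the average of (13) for $B=B_{k,\pi}$ under $\mathbb P_\emptyset$ is therefore at most

$$\varepsilon_N=2e^{-\kappa}+Q(\mathcal T^c)+2^{b_k}e^{-h}\le e^{-\Lambda/(C\ell^6)}.$$

We take the largest of these values over $k$. Since $(1-\prod_kf_k)^+\le\sum_k(1-f_k)^+$ for $f_k\ge0$, the laws of $(u,\pi)$ under $\mathbb P_I$ and $\mathbb P_\emptyset$ are within $K\varepsilon_N$ in total variation. In particular, the true transcript is almost independent of $u$.

The conditional law of $(v_k,Y_k)$ given $(u,\pi)$ is the same under $\mathbb P_{[K]}$ and $\mathbb P_{\{k\}}$. So the accuracies of device $k$ in these experiments differ by at most $2K\varepsilon_N$. Under $\mathbb P_{\{k\}}$, the posterior of $\theta_k$ given $(Y_k,\pi)$ is $p_X$, whose second moment matrix is at most $XX^\top+I$. Hence

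$$\mathbb E\langle w_k,\theta_k\rangle^2/N\le(\mathbb E\|X\|^2+1)/N\le C\gamma.$$

The accuracy is at most $1/2+C\sqrt\gamma+2K\varepsilon_N$, which proves (i). ∎

### C. Proof of Theorem 1(ii)

This is a Fisher information argument in the manner of [12]. Set all $v_k=0$, and take $u$ uniform on the sphere of radius $\sqrt N$. Then $u\in\mathcal U$ with probability $1-o(1)$. Fix the randomness and one device, say device 1, and put $t=\langle w_1,u\rangle/\sqrt N$.

Let $\psi$ be a smooth function with values in $[0,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge N^{-1/2}$, with $|\psi'|\le2\sqrt N$. For fixed data, the tangent field $V(u)=\psi(t)(w_1-tu/\sqrt N)$ satisfies

$$\sqrt N\operatorname{div}V=\psi'(t)(1-t^2)-(N-1)t\psi(t),\qquad\|V\|^2\le1-t^2.$$

The gradient of the log-likelihood is $\sqrt\gamma\sum_kZ_k$. Put $\bar Z_k=\mathbb E[Z_k\mid u,\pi,Y_1]$. Integration by parts on the sphere gives

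$$(N-1)\,\mathbb E[t\psi(t)]-2\sqrt N\le\sqrt{\gamma N}\,\mathbb E\Big\langle V,\sum_k\bar Z_k\Big\rangle.$$

By the rectangle property, the $Z_k$ are independent given $(u,\pi)$. Thus $\mathbb E\langle\bar Z_k,\bar Z_l\rangle=\mathbb E\langle Z_k,Z_l\rangle=0$ for $k\ne l$, and $\bar Z_k=\mathbb E[Z_k\mid u,\pi]$ for $k\neq1$.

Moreover, $I(Z_k;u,\pi)\le I(Z_k;\pi\mid u,(Z_l)_{l\ne k})\le b_k$ bits. The Gaussian distortion-rate bound gives $\mathbb E\|\bar Z_k\|^2\le N(1-4^{-b_k/N})$ for $k\ne1$. Hence $\gamma\,\mathbb E\|\sum_k\bar Z_k\|^2\le N(s+\gamma)$.

For $x=\mathbb E\,t^+$, Cauchy–Schwarz yields

$$x-O(N^{-1/2})\le\frac N{N-1}\sqrt{(s+\gamma)(1-x^2)}.$$

So $x\le\sqrt{s/(1+s)}+o(1)$. Since $\Phi$ is concave on $[0,\infty)$, the accuracy is at most $\Phi(\mu x)$. ∎

### D. Proof of Theorem 1(iii)

*Proof of Lemma 1:* For $z\ge1$, (7) and Bernoulli's inequality give $\Pr(|\alpha|\ge z\alpha_0)\le2^{1+b-z^2b(d-1)/d}$. It therefore remains to bound $\alpha$ from below in probability. Fix a small $\epsilon>0$.

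For the random codebook, integrate the spherical density between $(1-2\epsilon)\alpha_0$ and $(1-\epsilon)\alpha_0$. One codeword falls in this range with probability at least a constant times

$$\epsilon\alpha_0\sqrt d\,\big(1-(1-\epsilon)^2\alpha_0^2\big)^{d/2}\ge\epsilon\,2^{-(1-\epsilon)^2b}.$$

Hence some codeword does so with probability tending to one.

For the pruning codebook, $L\to\infty$, $L/d\to0$ and $\alpha_0^2\sim2(L/d)\ln(d/L)$. The rotated direction of $y$ is a normalized standard Gaussian vector. The number of Gaussian entries with magnitude above $(1-\epsilon)\sqrt{2\ln(d/L)}$ is binomial with mean $\gg L$. Hence $\alpha\ge(1-2\epsilon)\alpha_0$ with probability tending to one. ∎

Apply the compressor to $y=\sqrt{\gamma'}\theta+Z$, where $\gamma'\sim\gamma$, $\|\theta\|^2\sim d$ and $\gamma d\to\infty$. By orthogonal symmetry,

$$W=t\,\theta/\|\theta\|+\sqrt{1-t^2}\,\xi,$$

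where $\xi$ is a uniform unit vector orthogonal to $\theta$ and independent of $t$. Also, $\alpha$ is independent of $y$, and $t$ equals $\alpha\cos(y,\theta)$ plus a centered term of variance at most $1/(d-1)$. Since $\cos(y,\theta)/\sqrt\gamma\to1$ in $L^2$,

$$\mathbb Et\sim\alpha_0\sqrt\gamma,\qquad\mathbb E|t-\alpha_0\sqrt\gamma|=o(\alpha_0\sqrt\gamma)+O(d^{-1/2}),\qquad\mathbb Et^2=o(1). \tag{14}$$

As in [14], the protocol first finds a template, and then aligns and averages. Passing to subsequences, we distinguish two cases.

- **Case 1: $K_hP/N\to\infty$.** Take $d=N$ and two disjoint seed groups of size $K_0=\lfloor K_h/2\rfloor$. Each group produces its own template.
- **Case 2: $K_hP/N$ is bounded.** Then $\gamma N/P\to\infty$. Choose $M\to\infty$ with $M^3\le\gamma K_h$ and $2M\le\gamma N/P$. Take $d=\lceil MP/\gamma\rceil$ and $K_0=\lceil M^2/\gamma\rceil=o(K_h)$. Among the $K_h$ devices, the seeds are the $K_0$ with the smallest budgets, so they contribute $o(s)$ to $s$. Every device reserves $\lceil n/\sqrt M\rceil$ samples for step 4 and uses only the others for uploads.

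Each seed sends $b_0$ bits, where $b_0$ is the least integer with

$$\tau^2:=\gamma d\,(1-4^{-b_0/d})\ge(1+\delta/2)\,2P\ln2.$$

This is within its budget. The claim is immediate in Case 1. In Case 2, $b_0\sim(1+\delta/2)P/\gamma=o(d)$, while (3) gives $b_k\ge(1+\delta)P/\gamma$. In both cases, $d\ge P/\gamma$ and $K_0P/d\to\infty$.

Let $S$ be a uniform $d$-subset of the coordinates. By Hoeffding's inequality, with probability at least $1-2^{P+1}e^{-d/(2\ell^6)}=1-o(1)$,

$$\Big|\frac1d\sum_{j\in S}c_ju_j^2-\frac1N\sum_{j=1}^Nc_ju_j^2\Big|\le\frac1\ell\quad\text{for all }c\in\mathcal C. \tag{15}$$

Fix such an $S$, and put $r=u_S/\|u_S\|$. All estimates below are uniform in $u$, the $v_k$ and $k$.

**Lemma 6:** There is a pattern $c^\circ\in\mathcal C$, depending on $e^*$, with $\|e^*-c^\circ\odot r\|\to0$ in probability.

*Proof:* Fix a unit vector $e\in\mathbb R^S$. The vector $a=r\odot e$ has $\|a\|_1\le1$ and $\|a\|^2\le2\ell^2/d$. Its entries of magnitude above $1/q$ have total magnitude at most $q\|a\|^2\le C\ell^{-4}$. Deleting them and applying Assumption 2(b) gives

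$$\#\{c\in\mathcal C:\ \langle c\odot r,e\rangle>2\ell^{-2}\}\le e^{\ell^6}. \tag{16}$$

Put $\chi(e)=\max_c\langle c\odot r,e\rangle$ and $F(e)=\frac{\sqrt d}{K_0}\sum_k\max_c\langle W_k,c\odot e\rangle$. By (14), the average of $|\sqrt d\,t_k-\tau|$ over the seeds is $o_p(\tau)$. Hence $F(e^*)\ge F(r)\ge\tau-o_p(\tau)$. Uniformly over unit $e$,

$$F(e)\le\frac1{K_0}\sum_kF_k(e)+o_p(\tau),$$

$$F_k(e)=\max_c\big\{\tau\langle c(v_k)\odot r,c\odot e\rangle+\sqrt d\,|\langle\xi_k,c\odot e\rangle|\big\}.$$

Split the maximum according to (16), and apply (7) with a union bound. On the exceptional patterns, the largest noise term has mean $O(\ell^3)$. Over all patterns, its expected excess over $\sqrt{2P\ln2}$ is $o(\tau)$. Therefore

$$\mathbb EF_k(e)\le\max\{\tau\chi(e),\sqrt{2P\ln2}\}+o(\tau).$$

The $F_k(e)$ are independent and $\sqrt d$-Lipschitz in $\xi_k$. By concentration on the sphere, their average exceeds its mean by $\epsilon\tau$ with probability at most $e^{-K_0\epsilon^2\tau^2/C}$. Since $K_0P/d\to\infty$, a union bound covers an $\epsilon$-net of size $(3/\epsilon)^d$.

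The function $F$ is sublinear, so the net point $e$ nearest to $e^*$ has $F(e)\ge(1-\epsilon)F(e^*)$. With probability tending to one,

$$(1-4\epsilon)\tau\le\max\{\tau\chi(e),\sqrt{2P\ln2}\}.$$

For small $\epsilon$, the second term is less than the left side. Thus $\chi(e^*)\ge1-5\epsilon$, and $\epsilon$ is arbitrary. ∎

*Completion of Case 1.* Each device uses the template of a group to which it does not belong. It selects $\hat c_k$ to maximize $\langle Y_k,c\odot e^*\rangle$ and outputs $\hat c_k\odot e^*$. Steps 5 and 6 are not needed.

The signal strength is $\sqrt{\gamma N}\ge\sqrt{(1+\delta)2P\ln2}$. By (16), all but $e^{\ell^6}$ patterns score at most $((1+\delta)^{-1/2}+o_p(1))\sqrt{\gamma N}$. On the remaining patterns, the noise is $o_p(\sqrt{\gamma N})$, and $c(v_k)\odot c^\circ$ scores $(1-o_p(1))\sqrt{\gamma N}$. Hence the output has cosine $1-o_p(1)$ with $\theta_k$, and the accuracy tends to $\Phi(\mu)$.

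*Completion of Case 2.* In step 4, the reserved samples give signal strength at least $(1-o(1))M^{1/4}\sqrt P$. All noise terms have magnitude at most $2\sqrt P$ with probability $1-o(1)$. So $\hat c_k\odot c(v_k)\odot r$ is within $o_p(1)$ of $e^*$, and hence of $c^\circ\odot r$. By (15),

$$\|\hat c_k\odot\theta_k/\sqrt N-\bar u\|=o_p(1),\qquad\bar u=c^\circ\odot u/\sqrt N. \tag{17}$$

Condition on a successful first round. The uploads $W_k$ in step 5 are then independent, and each $\hat c_k$ is independent of the samples being uploaded. Put $s_k=\mu^2n_k/N$. By (14) and (17),

$$\|\mathbb EW_k-\sqrt{s_k}\,\bar u\|=o(\sqrt{s_k}),\qquad\sup_{\|x\|=1}\mathbb E\langle W_k,x\rangle^2=o(1).$$

Let $G=\sum_k\sqrt{s_k}\,W_k$ and $\Delta=G-\mathbb EG$. Then $\|\mathbb EG-s\bar u\|=o(s)$, and $\mathbb E\langle\Delta,x\rangle^2=o(s)$ for every unit $x$. In the expansion of $\|\Delta\|^2$, the diagonal terms sum to $(1+o(1))s$, because $\|W_k\|=1$ and $s_k\le\gamma$. The sum of the off-diagonal terms has second moment $o(s^2)$. Consequently,

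$$\langle G,\bar u\rangle=s+o_p(s+\sqrt s),\qquad\|G\|^2=(1+o_p(1))(s^2+s).$$

By (17), the output $\hat c_k\odot G/\|G\|$ has cosine $\sqrt{s/(1+s)}+o_p(1)$ with $\theta_k$, which attains (4). If the $v_k$ are known, this last step alone suffices, with $\hat c_k=c(v_k)$.

Finally, if $n/n_0\to\infty$ and $\max_kb_k=o(N)$, every upload above satisfies the conditions of Lemma 1 for the pruning codebook. ∎
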